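\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb N}
\newcommand{\Cyl}{\operatorname{Cyl}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\ball}{\phi_{\mathrm{ball}}}
\newcommand{\GZ}{\mathcal G^{Z}}
\newcommand{\Ga}{\mathcal G_{\alpha}}
\newcommand{\EE}{\mathcal E}
\newcommand{\Cant}{2^{\omega}}
\newcommand{\Sig}{\boldsymbol{\Sigma}^1_2}
\newcommand{\PI}{\boldsymbol{\Pi}^1_2}
\newcommand{\WO}{\mathrm{WO}}
\newcommand{\rest}{\mathord{\upharpoonright}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

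\title{Probabilistic Banach-Mazur games\\ with arbitrary winning sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2013, Brihaye and Menet introduced a probabilistic Banach-Mazur game on
finite graphs. They proved that it is determined and characterises
probability~$1$ when the winning set is a countable intersection of open sets.
For an arbitrary winning set, we describe when each player has a winning
strategy, both in this game and in the variants where the first player must also
respect a probability threshold at prescribed non-initial positions. If almost
every path meets infinitely many such positions, the game characterises
probability~$1$ among all sets and is determined for all measurable sets. The
original game is determined for all coanalytic sets. Unless the measure is
purely atomic, it fails to recognise some large $F_\sigma$ set of
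probability~$1$, which answers a question of Brihaye and Menet, and its
determinacy for analytic sets is equivalent to the Baire property of all $\Sig$
sets, hence independent of ZFC.
\end{abstract}

\section{Introduction}

A reactive system may violate its specification on a few executions and still be
acceptable in practice. Such a system is called \emph{fairly correct}, and there
are two standard ways to make ``a few'' precise. One can ask that the set $W$ of
correct executions have probability~$1$, or that it be \emph{large}, i.e.\ that
its complement be meagre. The second condition can be certified by a strategy:
$W$ is large exactly when the second player, Pl.~0, wins the Banach-Mazur game
for $W$~\cite{Ox57}. Varacca and V\"olzer~\cite{VV06} showed that the two
conditions agree for $\omega$-regular properties of finite Markov chains, but
they differ for general properties.

In~\cite{BM13}, Brihaye and Menet looked for a game of the same kind for
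probability~$1$.\footnote{An extended version of that work, written with Haddad,
appeared as~\cite{BHM15}. We have not been able to consult it, and our
comparisons refer to~\cite{BM13}.} In their \emph{generalised Banach-Mazur
games}, a player offers a set of finite paths and the opponent selects one of
them. In the particular game $\Ga$, Pl.~1 moves freely, whereas each offer of
Pl.~0 must have conditional probability at least $\alpha$. Their main result
concerns countable intersections of open sets ($G_\delta$ sets): for such a set
$W$, Pl.~0 wins $\Ga$ if $P(W)=1$, and Pl.~1 wins otherwise. They observed that
a set won by Pl.~0 is always large and of probability~$1$, and asked whether the
converse holds.

Related games are known in descriptive set theory. The covering game of
Mycielski and \'Swierczkowski~\cite{MS64} and the measure game of
Martin~\cite{Ma98}, studied in detail by Crone, Fishman, Jackson, Schuerger and
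Simmons~\cite{CFJSS}, detect the measure of arbitrary sets. There a player
announces numerical masses which constrain his later moves, whereas the legal
moves of a generalised Banach-Mazur game depend on the current path alone. Games
for $\sigma$-ideals generated by closed sets go back to Kechris~\cite{Ke77}, and
Solecki~\cite{So94} proved a dichotomy for analytic sets which holds for all
these ideals. Sabok~\cite[Section~7]{Sa12} designed a game, with rules different
from those of $\Ga$, for the $\sigma$-ideal $\EE$ generated by the closed null
sets. This ideal was investigated by Bartoszy\'nski and Shelah~\cite{BS92}, who
proved that it has the same additivity as the ideal of meagre sets.

\textbf{Our contributions.} We remove the $G_\delta$ hypothesis. We work on a
finite or countable graph, with any Borel probability measure which is positive
on cylinders. We keep the rule of~\cite{BM13} for Pl.~0, and we let Pl.~1 move
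freely only at the positions of a set $Z$ containing the initial one; elsewhere,
he too must respect a fixed threshold. The game $\Ga$ is the case where every
position is free. For every $Z$ and every winning set, we characterise the
existence of a winning strategy for each player (Theorems~\ref{thm:pl0}
and~\ref{thm:pl1}), and we deduce determinacy for all coanalytic sets, in
particular for all Borel sets.

If almost every path has infinitely many prefixes outside $Z$, for instance if
only the opening move is free, then \emph{for every set $W$, Pl.~0 wins if and
only if $P(W)=1$}, and the game is determined for all measurable sets
(Theorem~\ref{thm:prob}). The goal of~\cite{BM13} is thus reached inside the
class of games defined there. For atomless measures, this condition on $Z$ is
also necessary (Theorem~\ref{thm:sharp}), and a counterexample for $\Ga$ answers
the above question negatively (Example~\ref{ex:blocks}).

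Finally, we determine the strength of determinacy beyond the coanalytic sets. If
the measure is not purely atomic, then $\Ga$ is determined for all analytic sets
if and only if it is determined for all $\PI$ sets, if and only if all $\Sig$
sets have the Baire property (Theorem~\ref{thm:analytic}). In ZFC, the
coanalytic sets therefore cannot be replaced by any other projective class
containing the analytic sets.

\section{Probabilistic Banach-Mazur games on graphs}

We work in ZFC. We fix a finite or countable directed graph $G=(V,E)$ without
dead ends and a vertex $v_0$, and we denote by $X$ the set of infinite paths
starting in $v_0$. A \emph{position} is a finite path $\pi$ starting in $v_0$,
possibly reduced to $v_0$, and $|\pi|$ is its number of edges. We write
$\Cyl(\pi)$ for the set of paths in $X$ with prefix $\pi$, and
$\Cyl(\Pi)=\bigcup_{\pi\in\Pi}\Cyl(\pi)$. The cylinders are clopen and generate
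a Polish topology on $X$. A set is \emph{analytic} if it is a continuous image
of a Polish space, and \emph{coanalytic} if its complement is analytic.

We also fix a Borel probability measure $P$ on $X$ such that $P(\Cyl(\pi))>0$
for every position $\pi$, and we abbreviate $P(A\mid\Cyl(\pi))$ to
$P(A\mid\pi)$. This covers the \emph{reasonable} measures of~\cite{BM13}, which
are those of the Markov chains given by positive weights on the edges of a
finite graph. The words ``measurable'' and ``null'' refer to the completion of
$P$, and $P^*$ is the outer measure. Analytic sets are measurable, and
measurable sets can be approximated from inside by compact sets~\cite{Ke95}.

\begin{definition}[\cite{BM13}]
An \emph{offer} at a position $\pi$ is a non-empty finite set of positions which
properly extend $\pi$.\footnote{In~\cite{BM13}, a move is recorded by the piece
of path that it adds. We record the whole path obtained.} A \emph{rule} $\phi$
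assigns to each position $\pi$ a non-empty set $\phi(\pi)$ of offers at $\pi$.
Two rules $\phi_0,\phi_1$ and a set $W\subseteq X$ define a \emph{generalised
Banach-Mazur game} $(G,v_0,\phi_0,\phi_1,W)$, played as follows. Let
$\tau_0=v_0$. In round $i\ge1$, Pl.~1 makes an offer in $\phi_1(\tau_{i-1})$,
from which Pl.~0 selects a position $\pi_i$; then Pl.~0 makes an offer in
$\phi_0(\pi_i)$, from which Pl.~1 selects a position $\tau_i$. The
\emph{outcome} is the infinite path which extends all these positions. Pl.~0
wins if it lies in $W$, and Pl.~1 wins otherwise.
\end{definition}

The rule $\ball$ allows exactly the singletons. For $0<\gamma<1$, the rule
$\phi_\gamma$ is given by
\[
\phi_\gamma(\pi)=\{\Pi:\ \Pi\text{ is an offer at }\pi\text{ and }
P(\Cyl(\Pi)\mid\pi)\ge\gamma\}.
\]
From now on, we fix $\alpha,\beta\in(0,1)$, and we let
$\Ga(W)=(G,v_0,\phi_\alpha,\ball,W)$. A strategy of Pl.~0 in this game is called
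an \emph{$\alpha$-strategy}. We say that a player \emph{wins a game} if this
player has a winning strategy, and that the game is \emph{determined} if one of
the players wins it. The result that we extend is the following.

\begin{theorem}[\cite{BM13}]\label{thm:BM}
Let $G$ be finite, $P$ reasonable and $W$ a $G_\delta$ set. Then Pl.~0 wins
$\Ga(W)$ if and only if $P(W)=1$, and Pl.~1 wins $\Ga(W)$ if and only if
$P(W)<1$.
\end{theorem}

A strategy may depend on the whole \emph{history}, i.e.\ on all earlier offers
and selections. We call it \emph{path-based} if its offers depend only on the
current position and its selections only on the offer received. We only describe
strategies in the situations which can arise when they are followed.

We denote by $\Out(f)$ the set of outcomes of the plays consistent with a
strategy $f$. The histories consistent with $f$ form a countable tree, and the
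outcome is a continuous function of the branch. Hence \emph{$\Out(f)$ is
analytic}, whatever $f$ may be. Moreover, if $f$ and $g$ are strategies of
opposite players, then playing one against the other gives
\begin{equation}\label{eq:meet}
\Out(f)\cap\Out(g)\neq\emptyset .
\end{equation}

We use L\'evy's zero-one law~\cite[Theorem~14.2]{Wi91} in the following form: if
$B$ is measurable, then for almost every $\rho\in B$, $P(B\mid\pi)$ tends to $1$
along the prefixes $\pi$ of $\rho$. It will be combined with two elementary
facts, the first for making offers and the second for selecting from them.

\begin{lemma}\label{lem:basic}
Let $0<\gamma<1$, let $\pi$ be a position and let $B$ be a measurable set.
\begin{enumerate}
\item Let $S$ be a set of positions such that almost every path of $B$ has
infinitely many prefixes in $S$. If $P(B\mid\pi)>\gamma$, then some offer in
$\phi_\gamma(\pi)$ is included in $S$.
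\item Every $\Pi\in\phi_\gamma(\pi)$ contains a position $\tau$ such that
$P(B^c\mid\tau)\le P(B^c\mid\pi)/\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The cylinders of the proper extensions of $\pi$ which lie in $S$ cover
$B\cap\Cyl(\pi)$ up to a null set. They are countably many, so finitely many of
them already have conditional probability greater than $\gamma$.

2. Let $\Pi'$ be the set of elements of $\Pi$ with no proper prefix in $\Pi$.
Their cylinders partition $\Cyl(\Pi)$, and thus
\[
P(B^c\mid\pi)\ge\sum_{\tau\in\Pi'}P(B^c\mid\tau)\,P(\Cyl(\tau)\mid\pi)
\ge\gamma\min_{\tau\in\Pi'}P(B^c\mid\tau).\qedhere
\]
\end{proof}

We will also need Solecki's dichotomy.

\begin{theorem}[{\cite[Theorem~1]{So94}}]\label{thm:solecki}
Let $\mathcal F$ be a family of closed subsets of a Polish space. An analytic
set which cannot be covered by countably many members of $\mathcal F$ contains a
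$G_\delta$ set which cannot be covered by countably many members of
$\mathcal F$.
\end{theorem}

\section{Games with free positions}

In $\Ga$, Pl.~1 can extend the path as he likes at every turn. We now make the
set of positions where he has this freedom a parameter of the game.

\begin{definition}
Let $Z$ be a set of positions with $v_0\in Z$. Its elements are called
\emph{free}. We denote by $\GZ(W)$ the generalised Banach-Mazur game
$(G,v_0,\phi_\alpha,\phi^Z_\beta,W)$, where
\[
\phi^Z_\beta(\pi)=\ball(\pi)\ \text{ if }\pi\in Z
\qquad\text{and}\qquad
\phi^Z_\beta(\pi)=\phi_\beta(\pi)\ \text{ if }\pi\notin Z.
\]
\end{definition}

Throughout the paper, $Z$ denotes such a set. The winner will depend on $Z$ only
through the $F_\sigma$ set
\[
R_Z=\{\rho\in X:\ \text{all but finitely many prefixes of $\rho$ are free}\}.
\]

\begin{definition}
A closed set $F\subseteq X$ is \emph{thin} if $P(F\cap R_Z)=0$. A subset of $X$
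is \emph{$\sigma$-thin} if it is covered by countably many thin closed sets, and
it is \emph{$Z$-negligible} if it is both null and $\sigma$-thin.
\end{definition}

We begin with a strategy for Pl.~0. She tries to leave the thin sets one after
the other. As soon as the occasion arises, she abandons this plan and confines
the play to a closed subset of $W$.

\begin{proposition}\label{prop:pl0}
If $W^c$ is $Z$-negligible, then Pl.~0 has a path-based winning strategy for
$\GZ(W)$.
\end{proposition}
\begin{proof}
Let $F_0\subseteq F_1\subseteq\cdots$ be thin closed sets covering $W^c$. Since
$W^c$ is null, there are closed (possibly empty) sets
$K_0\subseteq K_1\subseteq\cdots\subseteq W\setminus R_Z$ whose union contains
almost every path of $X\setminus R_Z$. We let
\[
r(\pi)=\min\{n: P(K_n\mid\pi)>\alpha\}
\quad\text{and}\quad
S_n=\{\tau\notin Z: P(K_n^c\mid\tau)<\beta(1-\alpha)\},
\]
with $\min\emptyset=\infty$. Each path of $K_n$ has infinitely many prefixes
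outside $Z$. By L\'evy's law, almost every path of $K_n$ thus has infinitely
many prefixes in $S_n$. Moreover, Pl.~1 is bound by $\phi_\beta$ at the
positions of $S_n$, so Lemma~\ref{lem:basic}(2) shows that
\begin{equation}\label{eq:trap}
\text{every offer of Pl.~1 at a position of $S_n$ contains some $\pi$ with }
r(\pi)\le n.
\end{equation}

Pl.~0 always selects a position $\pi$ which minimises $r$. If
$r(\pi)=n<\infty$, she then offers a subset of $S_n$, as
Lemma~\ref{lem:basic}(1) with $B=K_n$ allows. If $r(\pi)=\infty$, she offers a
subset of
\[
S=\bigcup_{n}S_n\ \cup\ \{\tau:\Cyl(\tau)\cap F_{|\pi|}=\emptyset\}.
\]
This is allowed by Lemma~\ref{lem:basic}(1) with $B=X$. Indeed, almost every
path outside $R_Z$ lies in some $K_n$, and almost every path of $R_Z$ lies
outside the closed set $F_{|\pi|}$, so that almost every path has infinitely
many prefixes in $S$.

Consider a play $\pi_1,\tau_1,\pi_2,\dots$ consistent with this strategy, with
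outcome $\rho$. Suppose first that $r(\pi_i)=n<\infty$ for some $i$.
By~\eqref{eq:trap} and induction, $r(\pi_j)\le n$ for all $j\ge i$. All the
cylinders $\Cyl(\pi_j)$ then meet the closed set $K_n$, and
$\rho\in K_n\subseteq W$. Suppose now that $r(\pi_i)=\infty$ for all $i$.
By~\eqref{eq:trap}, no $\tau_i$ with $i\ge1$ belongs to $\bigcup_nS_n$. Hence
$\rho\notin F_{|\pi_i|}$ for all $i$, and again $\rho\in W$.
\end{proof}

Pl.~1 has two ways to win, one for each of the two conditions in the definition
of a $Z$-negligible set.

\begin{proposition}\label{prop:measure}
If $P^*(W)<1$, then Pl.~1 has a path-based winning strategy for $\GZ(W)$.
\end{proposition}
\begin{proof}
Let $K\subseteq W^c$ be closed with $P(K)>0$, and let
$S=\{\tau:P(K^c\mid\tau)<\alpha(1-\beta)\}$. By L\'evy's law, almost every path
of $K$ has infinitely many prefixes in $S$. Pl.~1 can therefore offer a subset
of $S$ at each free position $\tau$ with $P(K\mid\tau)>0$, in particular at
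$v_0$. By Lemma~\ref{lem:basic}(1), he can also do so at each non-free position
$\tau$ with $P(K\mid\tau)>\beta$. By Lemma~\ref{lem:basic}(2), each offer of
Pl.~0 at a position of $S$ contains some $\tau$ with $P(K\mid\tau)>\beta$. Pl.~1
always selects such a position and always offers a subset of $S$. Every cylinder
along the play meets $K$, so the outcome belongs to $K$.
\end{proof}

For the second way, Pl.~1 has to make sure that he will be free again at his
next turn.

\begin{lemma}\label{lem:free}
Let $K$ be a closed set and $\sigma$ a position such that $K\cap\Cyl(\sigma)$ is
not thin. Then $\sigma$ has a proper extension $\pi$ such that every offer in
$\phi_\alpha(\pi)$ contains a free position whose cylinder meets $K$.
\end{lemma}
\begin{proof}
Let $R^m$ be the set of paths all of whose prefixes of length at least $m$ are
free. As $R_Z=\bigcup_mR^m$, we have $P(K\cap R^m\cap\Cyl(\sigma))>0$ for some
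$m$. L\'evy's law gives a proper extension $\pi$ of $\sigma$ with $|\pi|\ge m$
and $P(K\cap R^m\mid\pi)>1-\alpha$. If $\Pi\in\phi_\alpha(\pi)$, then
$\Cyl(\tau)$ meets $K\cap R^m$ for some $\tau\in\Pi$. Since $|\tau|\ge m$, this
position is free.
\end{proof}

\begin{proposition}\label{prop:category}
If $W^c$ contains a $G_\delta$ set which is not $\sigma$-thin, then Pl.~1 has a
path-based winning strategy for $\GZ(W)$.
\end{proposition}
\begin{proof}
Let $H_0$ be such a set. We obtain $H$ by removing from $H_0$ all the cylinders
whose intersection with $H_0$ is $\sigma$-thin. Then $H$ is a $G_\delta$ set and
$H_0\setminus H$ is $\sigma$-thin. Hence $H\neq\emptyset$, and
$H\cap\Cyl(\sigma)$ is not $\sigma$-thin whenever it is non-empty. Let $K$ be
the closure of $H$. We call $\sigma$ \emph{good} if $\Cyl(\sigma)$ meets $K$, or
equivalently $H$. If $\sigma$ is good, then $K\cap\Cyl(\sigma)$ is not thin.

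Write $H=\bigcap_nU_n$, where the $U_n$ are open and decreasing. The position
$v_0$ is free and good. At a free and good position $\tau$, Pl.~1 takes a good
extension $\sigma$ of $\tau$ with $\Cyl(\sigma)\subseteq U_{|\tau|}$; any long
enough prefix of a path of $H\cap\Cyl(\tau)$ will do. He offers $\{\pi\}$, where
$\pi$ is given by Lemma~\ref{lem:free}, and he selects a free and good position
from the answer of Pl.~0. The outcome lies in infinitely many $U_n$, and thus in
$H\subseteq W^c$.
\end{proof}

We now show that these sufficient conditions are necessary, with no assumption
on $W$.

\begin{theorem}\label{thm:pl0}
For every set $W\subseteq X$, the following assertions are equivalent:
\begin{enumerate}
\item $W^c$ is $Z$-negligible,
\item Pl.~0 has a path-based winning strategy for $\GZ(W)$,
\item Pl.~0 has a winning strategy for $\GZ(W)$.
\end{enumerate}
\end{theorem}
\begin{proof}
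In view of Proposition~\ref{prop:pl0}, only $3.\Rightarrow1.$ needs a proof. Let
$f$ be a winning strategy of Pl.~0. The set $\Out(f)$ is analytic, hence
measurable. If its probability were less than $1$,
Proposition~\ref{prop:measure} applied to $\GZ(\Out(f))$ would
contradict~\eqref{eq:meet}. Since $\Out(f)\subseteq W$, the set $W^c$ is null.

To see that $W^c$ is $\sigma$-thin, we adapt the usual argument for the
Banach-Mazur game (see~\cite[Section~8.H]{Ke95}). Let $\mathcal H$ be the
countable set of histories $h$ consistent with $f$ after which Pl.~1 has to make
an offer at a free position, denoted by $\tau_h$. It contains the empty history.
For $h\in\mathcal H$, consider the closed set
\[
F_h=\Cyl(\tau_h)\setminus
\bigcup\{\Cyl(\tau_{h'}):h'\in\mathcal H\text{ properly extends }h\}.
\]
If a path $\rho$ lies in no $F_h$, we can build, from the empty history, a
strictly increasing sequence of histories $h\in\mathcal H$ such that each
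$\tau_h$ is a prefix of $\rho$. Then $\rho\in\Out(f)\subseteq W$. The sets $F_h$
therefore cover $W^c$.

Suppose that some $F_h$ is not thin, and let $\pi$ be given by
Lemma~\ref{lem:free} for $K=F_h$ and $\sigma=\tau_h$. After $h$, Pl.~1 may offer
$\{\pi\}$, and then select from the answer of $f$ a free position whose cylinder
meets $F_h$. This produces a proper extension $h'\in\mathcal H$ of $h$ with
$\Cyl(\tau_{h'})\cap F_h\ne\emptyset$, contrary to the definition of $F_h$.
\end{proof}

\begin{theorem}\label{thm:pl1}
For every set $W\subseteq X$, the following assertions are equivalent:
\begin{enumerate}
\item $W^c$ contains an analytic set which is not $Z$-negligible,
\item $W^c$ contains a $G_\delta$ set which is not $Z$-negligible,
\item Pl.~1 has a path-based winning strategy for $\GZ(W)$,
\item Pl.~1 has a winning strategy for $\GZ(W)$.
\end{enumerate}
\end{theorem}
\begin{proof}
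$1.\Rightarrow2.$ An analytic set which is not null contains a closed set which
is not null. An analytic set which is not $\sigma$-thin contains a $G_\delta$
set which is not $\sigma$-thin, by Theorem~\ref{thm:solecki}.

The implication $2.\Rightarrow3.$ follows from Propositions~\ref{prop:measure}
and~\ref{prop:category}, and $3.\Rightarrow4.$ is trivial.

$4.\Rightarrow1.$ If $g$ is a winning strategy of Pl.~1, then $\Out(g)$ is an
analytic subset of $W^c$. If it were $Z$-negligible, Proposition~\ref{prop:pl0}
applied to $\GZ(X\setminus\Out(g))$ would contradict~\eqref{eq:meet}.
\end{proof}

\begin{corollary}\label{cor:det}
Whether a given player wins $\GZ(W)$ does not depend on $\alpha,\beta\in(0,1)$.
If $W$ is coanalytic, then $\GZ(W)$, and in particular $\Ga(W)$, is determined.
\end{corollary}
\begin{proof}
The first assertions of Theorems~\ref{thm:pl0} and~\ref{thm:pl1} do not involve
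$\alpha$ or $\beta$, and one of them holds whenever $W^c$ is analytic.
\end{proof}

\section{Characterising the sets of probability $1$}

When $P(R_Z)=0$, the whole space is thin and the $Z$-negligible sets are the
null sets. Theorems~\ref{thm:pl0} and~\ref{thm:pl1} then give the following
counterpart of Theorem~\ref{thm:BM} for arbitrary winning sets.

\begin{theorem}\label{thm:prob}
Suppose that $P(R_Z)=0$. For every set $W\subseteq X$,
\begin{enumerate}
\item Pl.~0 wins $\GZ(W)$ if and only if $W$ is measurable and $P(W)=1$,
\item Pl.~1 wins $\GZ(W)$ if and only if $P^*(W)<1$.
\end{enumerate}
In particular, $\GZ(W)$ is determined for every measurable set $W$.
\end{theorem}

In the examples, $G_{0,1}$ is the complete graph on $\{0,1\}$, with $v_0=0$ and
equal weights. By deleting the initial vertex, we identify its space of paths
with $\Cant$, endowed with the fair-coin measure $\lambda$.

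\begin{example}[\textbf{Games which characterise probability $1$}]
If $Z=\{v_0\}$, then $R_Z=\emptyset$ for every $G$ and $P$. In this game, Pl.~1
opens with a finite path of his choice, after which the players alternate offers
of conditional probability at least $\alpha$ and $\beta$. A much weaker
constraint suffices: $R_Z$ is still empty if Pl.~1 is constrained only at the
positions whose length lies in a given infinite set of positive integers,
however sparse. On $G_{0,1}$, one can also declare a position free when its last
vertex is $0$, since $R_Z$ is then countable.
\end{example}

\begin{remark}
Some constraint on Pl.~1 cannot be avoided. If $W$ is meagre, he wins
$(G,v_0,\phi_0,\ball,W)$ whatever the rule $\phi_0$, by leaving one closed
nowhere dense set at each turn. On $G_{0,1}$, some meagre sets have
probability~$1$.
\end{remark}

At the other extreme, if every position is free, then $R_Z=X$ and the
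$Z$-negligible sets are those covered by countably many closed null sets. Taking
complements, we obtain the solution of the original game. Together with
Corollary~\ref{cor:det}, it contains Theorem~\ref{thm:BM}.

\begin{corollary}\label{cor:original}
For every set $W\subseteq X$,
\begin{enumerate}
\item Pl.~0 has a winning $\alpha$-strategy if and only if $W$ contains a
$G_\delta$ set of probability~$1$,
\item Pl.~1 wins $\Ga(W)$ if and only if $W$ is included in an $F_\sigma$ set
which contains no $G_\delta$ set of probability~$1$.
\end{enumerate}
\end{corollary}

We denote by $\EE$ the family of subsets of $\Cant$ which are covered by
countably many closed $\lambda$-null sets. On $G_{0,1}$, the game $\Ga$ thus
detects the same ideal as Sabok's game~\cite{Sa12}. It is classical that some
meagre null sets do not belong to $\EE$ (see~\cite[Section~2.6]{BJ95}), so the
question of~\cite{BM13} has a negative answer. We give an explicit family of
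examples, which will be used again in Section~\ref{sec:more}.

\begin{example}[\textbf{Large $F_\sigma$ set of probability $1$ won by Pl.~1}]
\label{ex:blocks}
We cut each $z\in\Cant$ into consecutive blocks, the $n$th block having length
$n+2$ for $n\ge0$. A block is \emph{constant} if all its letters are equal. For
the $n$th block, this has probability $2^{-n-1}$. The set $D$ of sequences with
infinitely many constant blocks is a $G_\delta$ set, and it is null by the
Borel-Cantelli lemma. Let $\kappa:D\to\Cant$ be the continuous map which reads
one letter from each constant block, in order. For $w\in\Cant$, let
$D_w=\kappa^{-1}(w)$. This is a non-empty null $G_\delta$ set. It is nowhere
dense, because every finite word has an extension whose constant blocks do not
spell a prefix of $w$. We claim that
\begin{equation}\label{eq:Dw}
D_w\notin\EE\quad\text{for every }w\in\Cant.
\end{equation}
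Let $F_0,F_1,\dots$ be closed sets covering $D_w$. By Baire's theorem in $D_w$,
there are $n$ and a word $\sigma$ made of complete blocks such that
$\emptyset\neq D_w\cap\Cyl(\sigma)\subseteq F_n$. A sequence which extends
$\sigma$ and has no constant block after $\sigma$ is a limit of elements of
$D_w\cap\Cyl(\sigma)$, since the spelling of $w$ can be resumed arbitrarily
late. Hence $\lambda(F_n)\ge2^{-|\sigma|}\prod_{k\ge0}(1-2^{-k-1})>0$, which
proves~\eqref{eq:Dw}. The set $W=\Cant\setminus D_w$ is thus a large $F_\sigma$
set of probability~$1$, and Pl.~1 wins $\Ga(W)$ by Theorem~\ref{thm:pl1}.
\end{example}

This example can be carried over to other games. We say that $Z$ is \emph{thick}
if $R_Z$ contains a Borel set of positive probability which contains no atom of
$P$. If $P$ is atomless, this means that $P(R_Z)>0$. The set of all positions is
thick exactly when $P$ is not purely atomic.

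\begin{lemma}\label{lem:transfer}
If $Z$ is thick, there is a continuous injection $e:\Cant\to R_Z$ such that, for
every $A\subseteq\Cant$, the set $e(A)$ is $Z$-negligible if and only if
$A\in\EE$.
\end{lemma}
\begin{proof}
Let $K\subseteq R_Z$ be a compact set of positive probability without atoms. As
$X$ embeds in the space of irrational numbers, we may regard $K$ as a subset of
$\mathbb R$. The map $g(t)=P(K\cap(-\infty,t])$ is continuous and non-decreasing
from $K$ onto $[0,P(K)]$, and it carries the restriction of $P$ to the Lebesgue
measure. The set $Q$ of values with several preimages is countable.

Let $C\subseteq[0,P(K)/2]$ be a symmetric Cantor set of positive Lebesgue
measure $c$. The natural homeomorphism from $\Cant$ onto $C$ carries $c\lambda$
to the Lebesgue measure on $C$. Since $Q-C$ is meagre, there is
$t\in[0,P(K)/2]$ with $(C+t)\cap Q=\emptyset$. Then $g$ is a homeomorphism from
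the compact set $g^{-1}(C+t)$ onto $C+t$. By composition, we get a continuous
injection $e:\Cant\to K$ such that $P(e(B))=c\lambda(B)$ for every Borel
set~$B$.

The image under $e$ of a closed null set is closed and null, hence thin.
Conversely, since $K\subseteq R_Z$, the preimage of a thin closed set is closed
and null. The conclusion follows.
\end{proof}

\begin{theorem}\label{thm:sharp}
If $Z$ is thick, then Pl.~1 wins $\GZ(W)$ for some large $F_\sigma$ set $W$ of
probability~$1$. Consequently, if $P$ is atomless, the following assertions are
equivalent:
\begin{enumerate}
\item $P(R_Z)=0$,
\item the sets $W$ for which Pl.~0 wins $\GZ(W)$ are exactly the sets of
probability~$1$,
\item Pl.~0 wins $\GZ(W)$ for every large $F_\sigma$ set $W$ of probability~$1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $e$ be given by Lemma~\ref{lem:transfer} and let $w\in\Cant$. The set
$e(D_w)$ is a nowhere dense $G_\delta$ subset of the compact set $e(\Cant)$,
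hence of $X$. It is null, since $e$ was constructed so as to multiply measures
by a constant, and it is not $Z$-negligible by~\eqref{eq:Dw}. By
Theorem~\ref{thm:pl1}, its complement is the required set $W$. This also gives
$3.\Rightarrow1.$, while $1.\Rightarrow2.$ is Theorem~\ref{thm:prob} and
$2.\Rightarrow3.$ is trivial.
\end{proof}

\section{More on determinacy}\label{sec:more}

The classical Banach-Mazur game and the games of Theorem~\ref{thm:prob} are
determined for analytic sets as well as for coanalytic sets. We now show that,
for thick $Z$, the analytic case is equivalent to the statement
\begin{equation}\tag{BP}
\text{every $\Sig$ subset of $\Cant$ has the Baire property.}
\end{equation}
Here the $\Sig$ sets are the projections of coanalytic sets, and the $\PI$ sets
are their complements. The statement (BP) fails in the constructible universe
and follows from Martin's axiom with $2^{\aleph_0}>\aleph_1$, so it is
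independent of ZFC, if ZFC is consistent~\cite[Chapters~25 and~26]{Je03}.

For a real $x$, let $L[x]$ be the constructible universe relative to $x$, with
levels $L_\xi[x]$. The levels with $\xi<\omega_1$ are countable and together
contain all the reals of $L[x]$. If $S$ is a prefix-closed set of positions or
of binary words, $[S]$ denotes the closed set of infinite paths all of whose
prefixes lie in $S$. When $S\in L[x]$, we say that $[S]$ and its complement are
\emph{coded in $L[x]$}. A real is \emph{Cohen} over $L[x]$ if it lies in every
dense open subset of $\Cant$ coded in $L[x]$. A function $d:\N\to\N$ is
\emph{dominating} over $L[x]$ if it eventually exceeds every function $\N\to\N$
of $L[x]$. An \emph{interval partition} is a partition of $\N$ into consecutive
non-empty finite intervals. We use the following classical facts.

\begin{enumerate}
\item[(F1)] (Solovay, Truss; see~\cite[Chapter~9]{BJ95}
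and~\cite[Section~5]{BL99}.) The statement (BP) holds if and only if, for every
real $x$, there exist a Cohen real and a dominating function over $L[x]$.
\item[(F2)] (Shoenfield; see~\cite[Chapter~25]{Je03}.) If $A\subseteq\N^\omega$
is $\Sigma^1_2$ in the parameter $x$, then $A$ is the projection of the set of
branches of a tree $T\in L[x]$ on $\N\times\omega_1$.
\item[(F3)] (See~\cite[Chapter~25]{Je03}.) Let $\WO\subseteq\Cant$ be the set of
codes of countable well-orderings, and $\|w\|$ the order type of $w\in\WO$. On
an analytic subset of $\WO$, $\|w\|$ is bounded below $\omega_1$. A set of reals
which is $\Sigma_1$-definable over the hereditarily countable sets, with a real
parameter, is $\Sig$.
\item[(F4)] If there is a Cohen real over $L[x]$, then some function $\N\to\N$
agrees infinitely often with every function $\N\to\N$ of $L[x]$. If there is a
dominating function over $L[x]$, then there is an interval partition $(J_j)$
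such that, for every interval partition $(I_k)\in L[x]$, all but finitely many
$J_j$ contain some $I_k$. In particular, every infinite subset of $\N$ in $L[x]$
meets all but finitely many $J_j$.
\end{enumerate}
For the first part of (F4), one counts the zeros between consecutive ones of the
Cohen real. For the second, one takes $d$ dominating and strictly increasing,
lets $J_j=[n_j,n_{j+1})$ with $n_0=0$ and $n_{j+1}=d(n_j)+1$, and compares $d$
with the function equal to $\max I_{k+1}$ on $I_k$.

We start with the consequences of (BP). The first step below follows the proof
that the additivity of $\EE$ is at least that of category~\cite{BS92}. The
second is a derivation of a Shoenfield tree, in the manner of~\cite{Ke77}.

\begin{proposition}\label{prop:BP}
Assume \textup{(BP)} and $P(R_Z)>0$, and let $W$ be a $\PI$ set. Then $W^c$ is
$\sigma$-thin or Pl.~1 wins $\GZ(W)$.
\end{proposition}
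\begin{proof}
We may assume that $V\subseteq\N$. Let $\mu=P(\,\cdot\mid R_Z)$, so that the
thin closed sets are the closed $\mu$-null sets. Let $x$ be a real which codes
$G$, the numbers $\mu(\Cyl(\pi))$ and the parameter of a $\Sigma^1_2$ definition
of $W^c$. For a prefix-closed set $S\in L[x]$, the number
\begin{equation}\label{eq:abs}
\mu([S])=\inf_n\sum_{\pi\in S,\ |\pi|=n}\mu(\Cyl(\pi))
\end{equation}
is computed correctly in $L[x]$. Let $N$ be the union of all the thin closed
sets coded in $L[x]$.

We first show that $N$ is $\sigma$-thin. Let $\mathcal C_k$ be the countably
infinite family of finite sets $\Pi$ of positions with
$\mu(\Cyl(\Pi))>1-2^{-k}$. We enumerate these families inside $L[x]$. If
$S\in L[x]$ is prefix-closed and $[S]$ is thin, then the cylinders of the
positions outside $S$ cover $\mu$-almost all of $X$. Each $\mathcal C_k$ thus
has a first member disjoint from $S$, and the sequence of these members belongs
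to $L[x]$. By (F1) and (F4), there is a single sequence
$(\Pi_k)\in\prod_k\mathcal C_k$ such that, for every such $S$, the set
$M_S=\{k:\Pi_k\cap S=\emptyset\}$ is infinite. All the sets $M_S$ belong to
$L[x']$, where $x'$ codes $x$ and $(\Pi_k)$. By (F1) and (F4) again, there is an
interval partition $(J_j)$ such that each $M_S$ meets all but finitely many
$J_j$. Each of our sets $[S]$ is therefore included in one of the closed sets
\[
F_m=\bigcap_{j\ge m}\ \bigcup_{k\in J_j}\big(X\setminus\Cyl(\Pi_k)\big).
\]
Since $\mu(F_m)\le\sum_{k\in J_j}2^{-k}$ for all $j\ge m$, these sets are thin.

It remains to show that $W^c\subseteq N$ or Pl.~1 wins. By (F2), there is a tree
$T\in L[x]$ of pairs $(\pi,u)$, with $\pi$ a position and
$u\in\omega_1^{|\pi|}$, whose branches project onto $W^c$. For a subtree $U$ and
a node $t\in U$, let $S(U,t)$ be the prefix-closed set of first coordinates of
the nodes of $U$ comparable with $t$. We define
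\[
T_0=T,\qquad T_{\xi+1}=\{t\in T_\xi:\ \mu([S(T_\xi,t)])>0\},
\]
and we take intersections at limit ordinals. Each $T_\xi$ is a tree, since
$S(U,t)$ decreases when $t$ is extended. By~\eqref{eq:abs}, the recursion can be
performed in $L[x]$, so each $T_\xi$ belongs to $L[x]$. The sequence is
eventually equal to a tree $T_\infty$.

Suppose that $T_\infty$ is empty. Let $\rho\in W^c$ and let $b$ be a branch of
$T$ which projects to $\rho$. The first ordinal $\eta$ such that $b$ is not a
branch of $T_\eta$ is a successor $\xi+1$. Some node $t$ of $b$ lies in
$T_\xi\setminus T_{\xi+1}$, and $\rho$ belongs to the thin set $[S(T_\xi,t)]$.
Hence $W^c\subseteq N$.

Suppose that $T_\infty$ is not empty. Pl.~1 then plays so that, at each of his
offers, the current position $\tau$ is free and he holds a node $t=(\tau,u)$ of
$T_\infty$. He starts with the root. The closed set $K=[S(T_\infty,t)]$ is
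included in $\Cyl(\tau)$ and is not thin. By Lemma~\ref{lem:free}, he can make
an offer after which he can select a free position $\tau'$ whose cylinder meets
$K$. Then $\tau'\in S(T_\infty,t)$, so that $t$ extends to a node $(\tau',u')$
of $T_\infty$, which he now holds. These nodes determine a branch of $T$ which
projects to the outcome. The outcome thus lies in $W^c$.
\end{proof}

For the converse, we denote by $N_x$ the union of all the closed $\lambda$-null
subsets of $\Cant$ coded in $L[x]$. We identify $\Cant\times\Cant$ with $\Cant$
by interleaving, which preserves the topology and the measure. As is usual for
characterisations of this type (compare~\cite{BL99}), we label points with codes
of ordinals in order to apply (F3). The labelling must not make the set small,
and this is ensured by the sets $D_w$ of Example~\ref{ex:blocks}.

\begin{proposition}\label{prop:code}
Suppose that every coanalytic subset of $\Cant$ which is not in $\EE$ has an
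analytic subset which is not in $\EE$. Then $N_x\in\EE$ for every real $x$.
\end{proposition}
\begin{proof}
For $\xi<\omega_1$, let $N_{x,\xi}$ be the union of the null sets $[S]$ with
$S\in L_\xi[x]$. These sets increase with $\xi$, they belong to $\EE$, and their
union is $N_x$. The relation ``$w\in\WO$ and $y\in N_{x,\|w\|}$'' asserts the
existence of an ordinal $\xi$, of an isomorphism between $\xi$ and the ordering
coded by $w$, and of a suitable $S\in L_\xi[x]$. It is thus $\Sig$ by (F3). We
choose a coanalytic set $B$ such that
\[
\big(w\in\WO\text{ and }y\in N_{x,\|w\|}\big)
\iff\exists v\in\Cant\ \ (w,v,y)\in B.
\]
We write the map $\kappa$ of Example~\ref{ex:blocks} as a pair
$(\kappa_0,\kappa_1)$, and we consider the coanalytic set
\[
A=\{(z,y)\in D\times\Cant:\ (\kappa_0(z),\kappa_1(z),y)\in B\}.
\]
If $H\subseteq A$ is analytic, then $\{\kappa_0(z):(z,y)\in H\}$ is an analytic
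subset of $\WO$. By (F3), we have $H\subseteq\Cant\times N_{x,\xi}$ for some
$\xi<\omega_1$, and so $H\in\EE$. The hypothesis now gives $A\in\EE$.

Let $F_0,F_1,\dots$ be closed null sets covering $A$, and let
$F_n^y=\{z:(z,y)\in F_n\}$. Since $F_n$ is a decreasing intersection of clopen
sets, the function $y\mapsto\lambda(F_n^y)$ is an infimum of continuous
functions. The sets
\[
Y_{n,m}=\{y:\lambda(F_n^y)\ge2^{-m}\}
\]
are therefore closed, and they are null by Fubini's theorem. If $y\in N_x$,
there are $w$ and $v$ with $(w,v,y)\in B$, and then
$D_{(w,v)}\subseteq\bigcup_nF_n^y$. By~\eqref{eq:Dw}, some $F_n^y$ is not null.
Hence $N_x\subseteq\bigcup_{n,m}Y_{n,m}$.
\end{proof}

The next lemma is a version, for inner models, of the other half of the
additivity theorem of~\cite{BS92}. We include a proof of the form that we need.

\begin{lemma}\label{lem:generic}
If $N_x\in\EE$ for every real $x$, then \textup{(BP)} holds.
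\end{lemma}
\begin{proof}
We fix $x$ and check the two conditions of (F1).

\emph{A dominating function.} Let $F_0\subseteq F_1\subseteq\cdots$ be closed
null sets covering $N_x$. Choose $d(j)$ so that the cylinders of length $d(j)$
which meet $F_j$ have total measure less than $4^{-j}$. Let $g\in L[x]$ be a
strictly increasing function, and let $K=\{y:y(g(i))=0\text{ for all }i\ge0\}$.
This is a closed null set coded in $L[x]$. By Baire's theorem, there are $j_0$
and a word $\sigma$ with $\emptyset\ne K\cap\Cyl(\sigma)\subseteq F_{j_0}$.
Suppose that $j\ge\max(j_0,|\sigma|)$ and $g(j)\ge d(j)$. Among the first $d(j)$
coordinates, at most $|\sigma|+j\le2j$ are then fixed on $K\cap\Cyl(\sigma)$,
and the others are arbitrary. The cylinders of length $d(j)$ which meet $F_j$
thus have total measure at least $4^{-j}$, a contradiction. So $d$ eventually
exceeds $g$, and $d$ is dominating over $L[x]$.

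\emph{A Cohen real.} Let $(J_j)$ be the interval partition obtained from $d$ by
(F4), and let $x'$ code $x$ and $(J_j)$. We define an interval partition
$M_n=[m_n,m_{n+1})$, $n\ge0$, by letting $M_n$ be the union of the next
$4^{n+2}2^{m_n}$ intervals $J_j$. Let
$\Lambda=\{(n,a):n\ge0,\ a\in\{0,1\}^{M_n}\}$. We identify $\{0,1\}^\Lambda$
with $\Cant$ through an enumeration of $\Lambda$ in $L[x']$. For a binary word
$s$ of length $m_n$, and for $z\in\Cant$, we let
\[
K_s=\{y\in\{0,1\}^\Lambda: y(i,s\rest M_i)=0\text{ for all }i<n\}
\quad\text{and}\quad
K_z=\bigcap_nK_{z\rest m_n}.
\]
If $z\in L[x]$, then $K_z$ is a closed null set coded in $L[x']$. Since $N_{x'}$
is null, there is a closed set $C$ with $\lambda(C)>1/2$ which is disjoint from
all these sets $K_z$.

Let $q(s)=\lambda(C\mid K_s)$, and fix $s$ of length $m_n$. The functions
$\varepsilon_a(y)=(-1)^{y(n,a)}$, for $a\in\{0,1\}^{M_n}$, are orthonormal for
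the measure $\lambda(\,\cdot\mid K_s)$. As $\lambda(\,\cdot\mid K_{sa})$ has
density $1+\varepsilon_a$ with respect to this measure, the scalar product of
the indicator of $C$ with $\varepsilon_a$ is $q(sa)-q(s)$. Bessel's inequality
gives
\[
\sum_a\big(q(sa)-q(s)\big)^2\le1 .
\]
We call $a\in\{0,1\}^{M_n}$ \emph{bad} if $q(sa)\le q(s)-2^{-n-2}$ for some $s$
of length $m_n$. There are at most $4^{n+2}2^{m_n}$ bad words on $M_n$. We can
therefore assign to each of them its own interval $J_j\subseteq M_n$, and choose
$c\in\Cant$ which agrees with every bad word on the interval assigned to it.

Let $z\in\Cant\cap L[x]$. If no word $z\rest M_n$ were bad, we would have
$q(z\rest m_n)>\frac12-\sum_{i<n}2^{-i-2}>0$ for all $n$, and $C$ would meet
$K_z$ by compactness. Hence $z$ agrees with $c$ on some $J_j$. It even does so
on infinitely many $J_j$: otherwise, by changing one letter in each of them, we
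would get an element of $L[x]$ which agrees with $c$ on none.

Finally, let $U$ be a dense open set coded in $L[x]$. For each $\ell$, by
treating the $2^\ell$ words $s$ of length $\ell$ in turn, we find a non-empty
word $a$ such that $\Cyl(sa)\subseteq U$ for all of them. Iterating this in
$L[x]$, we obtain an interval partition $(I_k)$ and a real $z$, both in $L[x]$,
such that every real which agrees with $z$ on some $I_k$ lies in $U$. All but
finitely many $J_j$ contain some $I_k$, so $c\in U$. Thus $c$ is Cohen over
$L[x]$.
\end{proof}

\begin{theorem}\label{thm:analytic}
Suppose that $Z$ is thick. Then the following assertions are equivalent:
\begin{enumerate}
\item $\GZ(W)$ is determined for every analytic set $W\subseteq X$,
\item every $\Sig$ subset of $\Cant$ has the Baire property.
\end{enumerate}
If moreover $P(R_Z)=1$, they are also equivalent to:
\begin{enumerate}
\item[3.] $\GZ(W)$ is determined for every $\PI$ set $W\subseteq X$.
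\end{enumerate}
In particular, the three assertions are equivalent for the game $\Ga$ whenever
$P$ is not purely atomic.
\end{theorem}
\begin{proof}
$1.\Rightarrow2.$ Let $e$ be given by Lemma~\ref{lem:transfer}, and let
$A\subseteq\Cant$ be a coanalytic set which is not in $\EE$. The set
$W=X\setminus e(A)$ is analytic, and Pl.~0 does not win $\GZ(W)$ by
Theorem~\ref{thm:pl0}. So Pl.~1 wins, and by Theorem~\ref{thm:pl1}, $e(A)$
contains a $G_\delta$ set $H$ which is not $Z$-negligible. Then $e^{-1}(H)$ is a
$G_\delta$ subset of $A$ which is not in $\EE$. We conclude by
Proposition~\ref{prop:code} and Lemma~\ref{lem:generic}.

$2.\Rightarrow1.$ Let $W$ be analytic and suppose that Pl.~1 does not win. Since
$W$ is measurable, $W^c$ is null by Proposition~\ref{prop:measure}. It is
$\sigma$-thin by Proposition~\ref{prop:BP}. Hence Pl.~0 wins by
Theorem~\ref{thm:pl0}.

If $P(R_Z)=1$, every $\sigma$-thin set is null, so that
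Proposition~\ref{prop:BP} and Theorem~\ref{thm:pl0} give $2.\Rightarrow3.$
Lastly, $3.\Rightarrow1.$ holds because analytic sets are $\PI$.
\end{proof}

For example, in the constructible universe there is an analytic set $W$ of paths
of $G_{0,1}$ for which neither player wins $\Ga(W)$. Table~\ref{tab:summary}
gathers the results on the two extreme cases.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|p{6.2cm}|l}
 & $\Ga$ & $\GZ$ with $P(R_Z)=0$\\ \hline
Pl.~0 wins iff & $W$ contains a $G_\delta$ set of probability $1$ & $P(W)=1$\\
Pl.~1 wins iff & some $F_\sigma$ superset of $W$ contains no $G_\delta$ set of
probability $1$ & $P^*(W)<1$\\
Coanalytic sets & all determined & all determined\\
Analytic sets & all determined iff (BP) & all determined
\end{tabular}
\caption{Winners and determinacy, when $P$ is not purely atomic.}
\label{tab:summary}
\end{table}

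\begin{thebibliography}{99}

\bibitem{BJ95} T.~Bartoszy\'nski and H.~Judah.
\emph{Set Theory: On the Structure of the Real Line}. A K Peters, 1995.

\bibitem{BS92} T.~Bartoszy\'nski and S.~Shelah. Closed measure zero sets.
\emph{Ann. Pure Appl. Logic} 58 (1992), 93--110.

\bibitem{BL99} J.~Brendle and B.~L\"owe. Solovay-type characterizations for
forcing-algebras. \emph{J. Symbolic Logic} 64 (1999), 1307--1323.

\bibitem{BHM15} T.~Brihaye, A.~Haddad and Q.~Menet. Simple strategies for
Banach-Mazur games and sets of probability~1. \emph{Inform. and Comput.} 245
(2015), 17--35.

\bibitem{BM13} T.~Brihaye and Q.~Menet. Simple strategies for Banach-Mazur games
and fairly correct systems. In \emph{Proc. GandALF 2013}. arXiv:1304.5438.

\bibitem{CFJSS} L.~Crone, L.~Fishman, S.~Jackson, H.~Schuerger and D.~Simmons.
The measure game. arXiv:1910.11181, 2019.

\bibitem{Je03} T.~Jech. \emph{Set Theory}. Third millennium edition, Springer,
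2003.

\bibitem{Ke77} A.~S. Kechris. On a notion of smallness for subsets of the Baire
space. \emph{Trans. Amer. Math. Soc.} 229 (1977), 191--207.

\bibitem{Ke95} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer,
1995.

\bibitem{Ma98} D.~A. Martin. The determinacy of Blackwell games.
\emph{J. Symbolic Logic} 63 (1998), 1565--1581.

\bibitem{MS64} J.~Mycielski and S.~\'Swierczkowski. On the Lebesgue
measurability and the axiom of determinateness. \emph{Fund. Math.} 54 (1964),
67--71.

\bibitem{Ox57} J.~C. Oxtoby. The Banach-Mazur game and Banach category theorem.
In \emph{Contributions to the Theory of Games III}, Ann. of Math. Studies 39,
1957, 159--163.

\bibitem{Sa12} M.~Sabok. Forcing, games and families of closed sets.
\emph{Trans. Amer. Math. Soc.} 364 (2012). Section numbers refer to
arXiv:0910.2318.

\bibitem{So94} S.~Solecki. Covering analytic sets by families of closed sets.
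\emph{J. Symbolic Logic} 59 (1994), 1022--1031.

\bibitem{VV06} D.~Varacca and H.~V\"olzer. Temporal logics and model checking
for fairly correct systems. In \emph{Proc. LICS 2006}, 389--398.

\bibitem{Wi91} D.~Williams. \emph{Probability with Martingales}. Cambridge
University Press, 1991.

\end{thebibliography}

\end{document}
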